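# Online Conformal Selection with Few Deselections: A Logarithmic-Mean Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerunning conformal selection on a growing stream deselects some earlier choices, and Accept-to-Reject Changes (ARC) procedures forbid this altogether. We ask how many deselections are actually needed. Suppose a procedure may withdraw a fraction $\theta$ of its selections and must control the false discovery rate (FDR) at the offline level. We prove that the largest share of the offline selection size it can guarantee at all timesteps is exactly $(1-\theta)/\log(1/\theta)$, the logarithmic mean of $1$ and $\theta$. A staggered review rule attains this share, with finite-sample, distribution-free guarantees. The matching lower bound uses i.i.d. data and rising selection thresholds, and it applies even to procedures that know the distribution and all future features. We also compute the exact rate at which repeated conformal selection deselects. Finally, for a per-timestep budget, we determine the full trade-off among deselections, FDR level and selection size.

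## 1 Introduction

Conformal selection (Jin & Candès, 2023) shortlists candidates by applying the Benjamini–Hochberg (BH) procedure (Benjamini & Hochberg, 1995) to conformal $p$-values. When it is rerun after each arrival, it removes candidates that it had already selected. Liu et al. (2025) count these removals in simulations. They then eliminate them with OCS-ARC, a method built on online BH (Fisher, 2021; Fischer et al., 2024).

In many applications, however, a deselection is costly but possible:

- In drug discovery, a compound can be pulled from an assay queue, at the cost of the work already spent on it.
- In recruitment, an applicant can be dropped from a shortlist, provided this does not happen too often.

This suggests a question: *how many deselections does conformal selection make, and how many does it need?*

Existing guarantees do not answer it. Online BH and its improvements (Xu et al., 2026) never deselect. The regret analyses of Ao et al. (2024) and Hao et al. (2026) concern immediate and final decisions. Limited revision has been studied in scheduling (Sanders et al., 2009) and in secretary problems (Ezra et al., 2018), but without an FDR constraint.

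In this work, we answer both parts. With a constant threshold, repeated conformal selection deselects at an explicit linear rate (Theorem 2). With arbitrary thresholds, withdrawing a fraction $\theta$ of all selections secures exactly the share

$$L(\theta)=\frac{1-\theta}{\log(1/\theta)}$$

of the offline selection size (Corollary 6). For instance, a budget of 10% secures 39% of the offline size, while securing 90% requires a budget of about 81%. Theorem 8 shows exactly how much a higher FDR level helps when the budget applies at each timestep.

## 2 Preliminary

**Problem Setup.** Let $(X_i,Y_i)_{i\ge1}$ be i.i.d., with the first $n$ pairs used for calibration. At timestep $t$ we observe $X_{n+t}$ and a deterministic threshold $c_t$. Candidate $t$ is *null* if $Y_{n+t}\le c_t$. Test responses are never revealed.

A procedure, possibly randomized, outputs a set $\mathcal R_t\subseteq[t]$, with $\mathcal R_0=\emptyset$. We write $\mathrm{FDP}_t$ for the fraction of nulls in $\mathcal R_t$, with $0/0=0$, and $\mathrm{FDR}_t=\mathbb E[\mathrm{FDP}_t]$.

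**Conformal Selection.** Fix a monotone score $V(x,y)$, meaning one that is nondecreasing in $y$. Put $V_i=V(X_i,Y_i)$ and $\hat V_{n+t}=V(X_{n+t},c_t)$. With independent uniform variables $U_t$, the conformal $p$-value is

$$p_t=\frac{\sum_{i\le n}\mathbb 1\{V_i<\hat V_{n+t}\}+U_t\big(1+\sum_{i\le n}\mathbb 1\{V_i=\hat V_{n+t}\}\big)}{n+1}.$$

The oracle $p$-value $p_t^*$ uses $V_{n+t}$ in place of $\hat V_{n+t}$. By monotonicity, $p_t^*\le p_t$ for every null $t$. Offline conformal selection at level $q\in(0,1)$ returns

$$\mathcal S_t=\{j\le t:p_j\le qK_t/t\},\qquad K_t=\max\big\{k\ge0:\#\{j\le t:p_j\le qk/t\}\ge k\big\},$$

and $|\mathcal S_t|=K_t$.

**Procedures with few deselections.** The numbers of selections and deselections up to time $t$ are

$$A_t=\sum_{s\le t}|\mathcal R_s\setminus\mathcal R_{s-1}|,\qquad D_t=\sum_{s\le t}|\mathcal R_{s-1}\setminus\mathcal R_s|,$$

so that $|\mathcal R_t|=A_t-D_t$.

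**Definition 1.** Let $\theta\in(0,1)$. A procedure is *$\theta$-ARC* if $D_t\le\theta A_t$ for all $t$. It is *stepwise $\theta$-ARC* if $|\mathcal R_{t-1}\setminus\mathcal R_t|\le\theta|\mathcal R_t\setminus\mathcal R_{t-1}|$ for all $t$.

The second property implies the first. An ARC procedure, for which $D_t\equiv0$, has both. We first compute $D_t$ for the rule $\mathcal R_t=\mathcal S_t$.

**Theorem 2.** *Let $c_t$ be constant and condition on the calibration data, so that the $p_t$ are i.i.d. with some distribution function $G$. Let $u^*=\max\{u\in[0,1]:qG(u)\ge u\}$. Assume that $u^*>0$, that $G$ is continuously differentiable near $u^*$, and that $\mu=qG'(u^*)<1$. Put $g=G(u^*)$. Then, for $\mathcal R_t=\mathcal S_t$ and as $t\to\infty$,*

$$\mathbb E[D_{t+1}-D_t]\to\frac{g(1-g)\mu}{1-\mu},\qquad\frac{\mathbb ED_t}{\mathbb EA_t}\to\frac{(1-g)\mu}{1-g\mu}.$$

See Appendix A.1 for the proof. Here $G$ is linear between consecutive multiples of $1/(n+1)$, so the assumptions hold whenever $u^*$ is not such a multiple. When few candidates are selected, about a fraction $\mu$ of all selections is withdrawn. The user does not choose this fraction. To measure the cost of prescribing it, we use the following notion.

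**Definition 3.** A share $\rho\in[0,1]$ is *attainable at level $q'$* within a class of procedures if there are $\varepsilon_n\to0$ and one procedure in the class for each $n$ such that, for every distribution, monotone score and threshold sequence,

$$\sup_t\mathrm{FDR}_t\le q',\qquad\mathbb P\big\{|\mathcal R_t|\ge\rho K_t-\varepsilon_n(n+t)\text{ for all }t\big\}\ge1-\varepsilon_n .$$

The benchmark $K_t$ is always computed at level $q$.

## 3 Method

Our method, *Online Conformal Selection with Staggered Review* (OCS-SR), has three steps:

1. **Splitting.** Assign each candidate at random to one of $J$ groups.
2. **Scheduling.** Give each group target sizes, called milestones, that grow by the factor $1/\theta$. Offset the groups evenly on the logarithmic scale.
3. **Reviewing.** When a group's part of $\mathcal S_t$ reaches a new milestone, replace the group's selections by a random sample of that size from this part.

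A review multiplies a group's size by at least $1/\theta$, which pays for every deselection it causes. When the offline set first reaches size $K$, the groups hold about $\theta^xK/J$ candidates, with $x$ spread evenly over $[0,1]$. The total is about $K\int_0^1\theta^x\,dx=L(\theta)K$.

For $\varepsilon,\delta\in(0,1)$, set

$$\eta=\frac\varepsilon5,\quad J=\Big\lceil\frac{\log(1/\theta)}\eta\Big\rceil,\quad r=\theta^{-1/J},\quad B=\frac1{\eta(1-\theta)},$$

$$\Lambda_t=\log\frac{10nt^4}{\delta},\qquad b_t=\frac1{\eta^2}\Big(\frac{2J\Lambda_t}{\theta(1-\theta)}+\frac{5\Lambda_1t}{n}\Big).$$

Group $h\in\{0,\dots,J-1\}$ has milestones $m_{h,0}=\lceil Br^h\rceil$ and $m_{h,i+1}=\lceil m_{h,i}/\theta\rceil$. We call a timestep $t$ *eligible* if $K_t\ge b_t$.

> **Algorithm 1: OCS-SR**
>
> Start with $\mathcal R^h=\emptyset$ for every $h$. For $t=1,2,\dots$:
>
> 1. Draw an independent $\xi_t\sim\mathrm{Uniform}[0,1)$ and put candidate $t$ in group $\lfloor J\xi_t\rfloor$.
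> 2. Compute $\mathcal S_t$, and let $P_h$ be its intersection with group $h$.
> 3. If $t$ is eligible, consider each group $h$ that has a milestone $m$ with $|\mathcal R^h|<m\le|P_h|$. Take the largest such $m$, and replace $\mathcal R^h$ by the $m$ members of $P_h$ with the smallest $\xi_j$.
> 4. Output $\mathcal R_t=\bigcup_h\mathcal R^h$.

**Theoretical guarantee.** The following result holds for every $n$ and needs no time horizon.

**Theorem 4.** *OCS-SR is stepwise $\theta$-ARC. For every distribution, monotone score and threshold sequence, with probability at least $1-\delta$,*

$$\mathrm{FDP}_t\le q+\varepsilon\ \text{ for all }t,\qquad|\mathcal R_t|\ge(1-\varepsilon)L(\theta)K_t\ \text{ for all eligible }t.$$

Appendix A.2 contains the proof. To remove the slack in the level, toss one coin at the start. Run OCS-SR with probability $q/(q+\varepsilon+\delta)$, and otherwise select nothing. Then $\mathbb E[\sup_t\mathrm{FDP}_t]\le q$.

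The next theorem shows that $L(\theta)$ cannot be improved, even under the weaker budget and with FDR control required only at fixed times.

**Theorem 5.** *Let $\rho>L(\theta)$. There are constants $\varepsilon,C>0$, an integer $m$, a finitely supported distribution and a monotone score with the following property. For all large $n$, there are nondecreasing thresholds and times $t_1<\dots<t_m\le Cn$ such that $\mathbb P\{\min_iK_{t_i}\ge n\}\to1$, and every $\theta$-ARC procedure with*

$$\mathbb P\{|\mathcal R_{t_i}|\ge\rho K_{t_i}\text{ for all }i\}\ge1-\varepsilon$$

*has $\max_i\mathrm{FDR}_{t_i}\ge q+\varepsilon$. This holds even if the procedure knows the distribution, all thresholds and all test features in advance.*

In the construction (Appendix A.3), a few candidates are certainly good. They offset the errors of successive batches, each larger and slightly cleaner than the last. Offline selection can discard each batch when the next arrives, while a $\theta$-ARC procedure must carry old batches along.

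**Corollary 6.** *Among $\theta$-ARC procedures, and also among stepwise $\theta$-ARC procedures, $\rho$ is attainable at level $q$ if and only if $\rho\le L(\theta)$.*

The short deduction is in Appendix A.4.

**Remark 7.** Geometric schedules with a random offset are a standard device in online algorithms (see Chrobak et al., 2008). OCS-SR runs all offsets at once on disjoint groups, which turns an average guarantee into a high-probability one. Its proof uses monotonicity only through $p_t^*\le p_t$ for nulls. It therefore also covers multivariate responses with the regional monotone scores of Bai et al. (2025).

**Extension to a higher FDR level.** Suppose now that the online procedure may run at a level $q'>q$. Define

$$\rho^*(q,q')=\inf_{q'<v\le1}\ \frac{(1-\theta)\,v}{\displaystyle\int_{(1-\theta)q'+\theta v}^{v}\frac{y}{y-q}\,dy}. \tag{1}$$

At $q'=q$, the infimum is approached as $v\downarrow q$ and equals $L(\theta)$.

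**Theorem 8.** *Let $q<q'<1$. Among stepwise $\theta$-ARC procedures, the supremum of the shares attainable at level $q'$ is $\min\{1,\rho^*(q,q')\}$.*

The optimal procedure here differs from OCS-SR (Appendix A.5). It gives each candidate a price that accounts for its chance of being null, and swaps expensive candidates for cheap ones. The prices are slopes of a convex minorant, as in Grenander-type estimates of the local FDR (Soloff et al., 2024). The view of FDR control as an average-price constraint appears in Ao et al. (2024).

The table evaluates (1) for $q=0.1$.

| | $\theta=0.1$ | $\theta=0.25$ | $\theta=0.5$ |
|---|---|---|---|
| $q'=0.100$ | 0.39 | 0.54 | 0.72 |
| $q'=0.105$ | 0.64 | 0.76 | 0.89 |
| $q'=0.120$ | 0.82 | 0.91 | 0.98 |

## 4 Conclusion

At the offline FDR level, the right to withdraw a fraction $\theta$ of selections is worth exactly the share $L(\theta)$ of the offline selection size. With a stepwise budget, formula (1) gives the answer at every higher level.

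**Limitations.** These shares are worst-case values. The lower bounds use varying thresholds and concern size guarantees that hold with high probability, not merely in expectation. The constants in $b_t$ are large and have not been optimized, and we report no experiments. For $q'>q$, the optimal share under the cumulative budget $D_t\le\theta A_t$ remains open.

# Appendix

## A Omitted Proofs

Throughout, $d=\theta/(1-\theta)$. We use Hoeffding's (1963) inequality for sampling without replacement: the number of marked elements in a uniformly random $m$-subset exceeds its mean by more than $x$ with probability at most $e^{-2x^2/m}$.

### A.1 Proof of Theorem 2

Put $a=q/t$ and $a'=q/(t+1)$. Replace $p_1,\dots,p_j$ by zero, and let $k_j(a)$ be the number of rejections among the first $t$ values under the step-up rule with critical values $a,2a,\dots,ta$. Define $k_j(a')$ likewise, and let

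$$\Delta_j=\mathbb E[k_j(a)-k_j(a')]\in[0,t].$$

We use the standard leave-one-out property (see Ferreira & Zwinderman, 2006). A $p$-value is rejected if and only if it is at most the cutoff obtained by setting it to zero, and in that case the two cutoffs agree. By symmetry, $\mathbb Ek_j(a)=j+(t-j)\,\mathbb EG(ak_{j+1}(a))$. Hence

$$\Delta_j=(t-j)\,\mathbb E[G(w)-G(w')],\qquad w=ak_{j+1}(a),\quad w'=a'k_{j+1}(a').$$

The cutoffs concentrate at $u^*$, as in Genovese & Wasserman (2002). Indeed, $w$ is the largest $u$ with $u\le at\hat G(u)$, where $\hat G$ is the empirical distribution function of the modified values. The function $qG(u)-u$ is positive just left of $u^*$, and it is bounded above by a negative constant on each $[u^*+\zeta,1]$ with $\zeta>0$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore puts $w$ and $w'$ in any fixed neighborhood of $u^*$, for all $j\le\sqrt t$, outside an event of exponentially small probability.

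Next,

$$\frac tq(w-w')=k_{j+1}(a)-k_{j+1}(a')+\frac{k_{j+1}(a')}{t+1},$$

and the last term equals $w'/q$, which concentrates at $u^*/q=g$. Fix $\zeta\in(0,1-\mu)$. By the mean value theorem, for large $t$ and all $j\le\sqrt t$,

$$(\mu-\zeta)_+(\Delta_{j+1}+g)-\zeta\le\Delta_j\le(\mu+\zeta)(\Delta_{j+1}+g)+\zeta .$$

Iterate $\lfloor\sqrt t\rfloor$ times. The remainder is at most $t(\mu+\zeta)^{\lfloor\sqrt t\rfloor}\to0$. Letting $\zeta\to0$ gives $\Delta_0\to g\mu/(1-\mu)$.

Finally, let $\tilde w$ be the BH cutoff at time $t+1$ with $p_{t+1}$ set to zero. Since $q(K_t+1)/(t+1)\ge qK_t/t$, we have $\tilde w\ge qK_t/t$. If $p_{t+1}\le\tilde w$, the new cutoff is $\tilde w$ and nobody is deselected. Otherwise $\mathcal S_{t+1}$ consists of the $k_0(a')$ smallest of $p_1,\dots,p_t$. Thus

$$\mathbb E[D_{t+1}-D_t]=\mathbb E\big[(1-G(\tilde w))\,(k_0(a)-k_0(a'))\big].$$

The cutoff $\tilde w$ concentrates at $u^*$ in the same way, which gives the first limit. The second follows from $A_t=K_t+D_t$ and $\mathbb EK_t/t\to g$. ∎

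### A.2 Proof of Theorem 4

We need a simultaneous bound on null counts. It is in the spirit of Katsevich & Ramdas (2020) and Song et al. (2026), and we prove the version we use.

**Lemma A.1.** *Let $0<\eta\le1/5$. With probability at least $1-\delta/2$, for all $0\le s<t$ and $u\in[0,1]$,*

$$\#\{s<j\le t:\ j\text{ null},\ p_j\le u\}\le(1+3\eta)(t-s)u+\frac{5\Lambda_1(t-s)}{\eta n}+\frac{\Lambda_t}\eta. \tag{2}$$

*Proof.* Let $Z$ be a sum of independent $[0,1]$-valued variables. Markov's inequality for $e^{\pm\eta Z}$ gives

$$\mathbb P\{Z\ge(1+\eta)\mathbb EZ+\Lambda/\eta\}\le e^{-\Lambda},\qquad\mathbb P\{Z\le\mathbb EZ/(1+\eta)-\Lambda/\eta\}\le e^{-\Lambda}.$$

Fix $a\in[n+1]$ and put $x=(1+\eta)(a+\Lambda_1/\eta)/n$. Suppose $x<1$, and choose $(v,w)\in\mathbb R\times[0,1]$ with $\mathbb P\{V_1<v\}+w\,\mathbb P\{V_1=v\}=x$. The sum

$$Z(v,w)=\sum_{i\le n}\big(\mathbb 1\{V_i<v\}+w\mathbb 1\{V_i=v\}\big)$$

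exceeds $a$ except with probability $e^{-\Lambda_1}$.

The function $Z$ is nondecreasing in the lexicographic order, and $(n+1)p_j^*\ge Z(V_{n+j},U_j)$. So when $Z(v,w)>a$, the event $p_j^*\le a/(n+1)$ forces $(V_{n+j},U_j)$ to precede $(v,w)$. The latter events are independent over $j$ and have probability $x$. Hence, except with a further probability $e^{-\Lambda_t}$,

$$\#\{s<j\le t:p_j^*\le a/(n+1)\}\le(1+\eta)(t-s)x+\Lambda_t/\eta .$$

This bound is trivial if $x\ge1$. The total failure probability over $a,s,t$ is at most $(n+1)\big(e^{-\Lambda_1}+\sum_tte^{-\Lambda_t}\big)\le\delta/2$.

Given $u$, take $a=\max\{1,\lceil(n+1)u\rceil\}\le nu+2$. Then (2) follows from $p_j^*\le p_j$ for nulls, $(1+\eta)^2\le1+3\eta$ and $2\le\Lambda_1/\eta$. ∎

**Deselections.** A review replaces $m$ candidates by $m'\ge m/\theta$ candidates. If it deselects $e\le m$ of them, it newly selects $e+m'-m\ge e/\theta$. Summing over the disjoint groups gives the stepwise property.

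**The good event.** Condition on the data and the $U_t$, and assume (2). At an eligible $t$, taking $s=0$ and $u=qK_t/t$ shows that the null fraction of $\mathcal S_t$ is at most $q+4\eta$. For every eligible $t$ and every $h$, we also require:

- (i) $|P_h|\ge(1-\eta)K_t/J$.
- (ii) For every integer $m$ with $\theta K_t/(2J)\le m\le K_t$, the $m$ members of $\mathcal S_t$ with the smallest values of $(\xi_j-h/J)\bmod1$ have null fraction at most $q+5\eta$.

By Chernoff's bound, (i) fails with probability at most $e^{-\eta^2K_t/(2J)}\le e^{-\Lambda_t}$. Each set in (ii) is a uniformly random $m$-subset of $\mathcal S_t$, so it fails with probability at most $e^{-2m\eta^2}\le e^{-\Lambda_t}$. Eligibility implies $J\le t$. The total failure probability is thus at most $\sum_t2t^2e^{-\Lambda_t}\le\delta/2$.

**Size.** By induction on $i$,

$$Br^{h+iJ}\le m_{h,i}\le\theta^{-i}\big(Br^h+1+\theta+\dots+\theta^i\big)\le(1+\eta)Br^{h+iJ}.$$

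Let $t$ be eligible and put $z=(1-2\eta)K_t/J$. Then $\theta z\ge\theta K_t/(2J)\ge B$, so each group has exactly one value $Br^{h+iJ}$ in $(\theta z,z]$. By (i), the corresponding milestone is at most $(1+\eta)z\le|P_h|$. After step $t$, the group therefore holds at least $Br^{h+iJ}$ candidates.

These $J$ values are consecutive terms of a geometric sequence with ratio $r$. Using $r-1\le r\log r$ and $r\le e^\eta$, we get

$$|\mathcal R_t|\ge z\sum_{i=1}^Jr^{-i}=\frac{z(1-\theta)}{r-1}\ge\frac{zJL(\theta)}r\ge(1-3\eta)L(\theta)K_t .$$

**FDP.** Each nonempty $\mathcal R^h$ was installed at some eligible time $\tau$. As just shown, its size is at least $\theta K_\tau/(2J)$. It is therefore one of the sets in (ii), and its null fraction is at most $q+\varepsilon$. The same bound holds for the disjoint union $\mathcal R_t$. ∎

### A.3 Proof of Theorem 5

Write $\lambda_j=\mathbb P\{Y_{n+j}\le c_j\mid X_{n+j}\}$, and let $F_t$ be the mean of $\lambda_j$ over $\mathcal R_t$, with $F_t=0$ if $\mathcal R_t$ is empty. A procedure never sees test responses, so $\mathrm{FDR}_t=\mathbb EF_t$.

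**Lemma A.2.** *Let $0<x_1<\dots<x_m$ and $\ell_i=q(1+1/x_i)$, with $\ell_1\le1$. Let $\zeta\in(0,1/2]$. There are a finitely supported distribution, a monotone score and, for large $n$, nondecreasing thresholds and times $t_1<\dots<t_m=O(n)$ such that, with probability tending to one:*

- *(a) $K_{t_i}\ge(1-\zeta)(1+x_i)n$ for all $i$.*
- *(b) At most $(1+\zeta)n$ candidates $j\le t_m$ have $\lambda_j=0$. For each $i$, every other candidate $j\le t_i$ has $\lambda_j\ge\ell_i$.*
- *(c) At most $(2+\sum_ix_i)n$ candidates $j\le t_m$ have $\lambda_j<1$.*

*Proof.* Take a small $\omega>0$. Let $X=i$ with probability $\pi_i=\omega^{i+1}$ for $0\le i\le m$, and let $X=-1$ otherwise. Put $\ell_{-1}=\ell_0=0$. Given $X$, let $Y=X$ with probability $\ell_X$, and $Y=X+1$ otherwise. Use the monotone score

$$V(x,y)=\begin{cases}0,&y>x,\\-x,&y\le x,\ x\ge1,\\-(m+1),&y\le x,\ x\le0.\end{cases}$$

Set $y_0=1$ and $y_i=(1-\zeta)x_i$ for $i\ge1$. Put $t_{-1}=0$ and $t_i=\lfloor ny_i/\pi_i\rfloor$. Phase $i\in\{0,\dots,m\}$ consists of the times $t_{i-1}<t\le t_i$ and uses $c_t=i$.

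In phase $i$, we have $\lambda_j=1$, $\ell_i$ or $0$ according as $X_{n+j}<i$, $X_{n+j}=i$ or $X_{n+j}>i$. Call the candidates of the second kind *batch $i$*. Up to $o_P(n)$ terms, batch $0$ has size $n$, batch $i\ge1$ has size $n(y_i-\omega y_{i-1})$, and there are $O(\omega)n$ candidates of the third kind in all phases together. This gives (b) and (c) for small $\omega$.

A calibration score equals $-l$ with probability $\pi_l\ell_l$ for $1\le l\le m$, and is $0$ otherwise. So batch $0$ has $p$-values at most $1/(n+1)$. Batch $i\ge1$ has $p$-values at most

$$\sum_{l\ge i}\pi_l\ell_l+o_P(1)\le\frac{\pi_i\ell_i}{1-\omega}+o_P(1).$$

With probability tending to one, BH at time $t_i$ therefore selects all of batches $0$ and $i$, provided that

$$\frac{y_i\ell_i}{1-\omega}<q(1+y_i-\omega y_{i-1}).$$

Since $y_i\ell_i=q(y_i+1-\zeta)$, this holds for small $\omega$. Taking also $\omega y_{i-1}<\zeta$ gives (a). ∎

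**Parameters.** In this proof $J$ is a free integer and $r=\theta^{-1/J}$. As $J\to\infty$,

$$a:=\frac{J(1-1/r)}{1-\theta}\longrightarrow\frac1{L(\theta)}>\frac1\rho .$$

Fix $J$ such that $\chi=(a-1/\rho)/4$ is positive. Then fix $\zeta\le1/2$ with $(1+\zeta)^2/(\rho(1-\zeta))\le1/\rho+\chi$. Apply Lemma A.2 with $x_i=x_1r^{i-1}$. We will choose first $m\ge2J$, and then $x_1\ge\max\{1/\zeta,q/(1-q)\}$. Note that (a) gives $K_{t_i}\ge n$.

Let $E$ be the event that (a)–(c) hold and $|\mathcal R_{t_i}|\ge\rho K_{t_i}$ for all $i$. Put

$$Z_l=x_l\big(F_{t_l}/q-1\big),\qquad\bar Z=\frac1{m-J}\sum_{l=J+1}^mZ_l .$$

We show that $\bar Z\ge2\chi$ on $E$.

**Old selections are expensive.** Let $i(j)$ be the least $i\ge1$ with $j\le t_i$. Let $W_l$ be the mean of $r^{\,l-i(j)}$ over $j\in\mathcal R_{t_l}$. By (b), $\lambda_j\ge\ell_{i(j)}$ except for at most $(1+\zeta)n$ candidates. Each exception falls short by at most $\ell_1\le(1+\zeta)q$. Since $|\mathcal R_{t_l}|\ge\rho(1-\zeta)x_ln$,

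$$Z_l\ge W_l-1/\rho-\chi. \tag{3}$$

**Many selections are old.** Write $N_l=A_{t_l}$. At most $N_l-N_{l-h}$ members of $\mathcal R_{t_l}$ arrived after $t_{l-h}$, and $|\mathcal R_{t_l}|\ge(1-\theta)N_l$. So the fraction of members with $i(j)\le l-h$ is at least $(N_{l-h}/N_l-\theta)/(1-\theta)$. Summation by parts, dropping the nonnegative terms with $h>J$, gives for $l>J$

$$W_l\ge1+\sum_{h=1}^J(r^h-r^{h-1})\,\frac{N_{l-h}/N_l-\theta}{1-\theta}. \tag{4}$$

Let $C_1=2\big(2+r/(r-1)\big)/(1-q)$. We consider two cases.

*Case 1: $|\mathcal R_{t_m}|\le C_1x_mn$.* Here $N_m\le C_1x_mn/(1-\theta)$ and $N_1\ge\rho x_1n/2$. Hence $N_m/N_1\le C_2r^m$, with $C_2$ independent of $m$ and $x_1$. For $h\le J$, the product of $N_{l-h}/N_l$ over $J<l\le m$ telescopes and is at least $(N_1/N_m)^h$. By the inequality of arithmetic and geometric means,

$$\frac1{m-J}\sum_{l=J+1}^m\frac{N_{l-h}}{N_l}\ge(C_2r^m)^{-h/(m-J)}.$$

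The right side tends to $r^{-h}$ as $m\to\infty$. Substituting $r^{-h}$ for $N_{l-h}/N_l$ in (4) gives

$$1+\frac{J(1-1/r)-\theta(r^J-1)}{1-\theta}=a.$$

We can therefore fix $m$, independently of $x_1$, so that the average of $W_l$ over $J<l\le m$ is at least $a-\chi$. By (3), $\bar Z\ge2\chi$.

*Case 2: $|\mathcal R_{t_m}|>C_1x_mn$.* By (c), at most a fraction $(1-q)/2$ of $\mathcal R_{t_m}$ has $\lambda_j<1$. Thus $Z_m\ge x_1(1-q)/(2q)$. By (3), every other $Z_l$ is at least $-1/\rho-\chi$. Since $m$ is fixed, a large enough $x_1$ gives $\bar Z\ge2\chi$.

**Conclusion.** We always have $\bar Z\ge-x_m$. Take $\varepsilon=q\chi/(4\chi+2x_m)$. For large $n$ we have $\mathbb P(E^c)\le2\varepsilon$, and so

$$\mathbb E\bar Z\ge2\chi-2\varepsilon(2\chi+x_m)\ge\chi .$$

Some $l$ then has $\mathbb EZ_l\ge\chi$, which gives $\mathrm{FDR}_{t_l}\ge q+q\chi/x_m\ge q+\varepsilon$. ∎

### A.4 Proof of Corollary 6

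Run the coin-toss version of OCS-SR with $\varepsilon=\delta=(n+1)^{-1/4}$. Its FDR is at most $q$ at all times. With probability at least $1-\delta-(\varepsilon+\delta)/q$, it satisfies $|\mathcal R_t|\ge L(\theta)K_t-\varepsilon t-b_t$ for all $t$. Moreover,

$$b_t=O\big(n^{3/4}\log(2nt)+tn^{-1/2}\log(2n)\big),$$

so $\sup_t(\varepsilon t+b_t)/(n+t)\to0$. Hence $L(\theta)$ is attainable.

Conversely, suppose that $\rho'>L(\theta)$ is attainable, and apply Theorem 5 with some $\rho\in(L(\theta),\rho')$. With probability tending to one, $K_{t_i}\ge n$ for all $i$, while $t_i\le Cn$. So $|\mathcal R_{t_i}|\ge\rho K_{t_i}$ for all $i$ with probability tending to one. Theorem 5 then contradicts FDR control. ∎

### A.5 Proof of Theorem 8

**Impossibility.** Suppose a share larger than $\rho$ is attainable, where $\rho>\rho^*(q,q')$. Choose $v\in(q',1]$ such that, with $v_0=(1-\theta)q'+\theta v$,

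$$(1+d)\rho\int_{v_0}^v\frac y{y-q}\,dy>v.$$

Apply Lemma A.2 to a fine grid $v=\ell_1>\dots>\ell_m=v_0$, so that $1+x_i=\ell_i/(\ell_i-q)$. As in A.4, with probability tending to one, (a) and (b) hold and $|\mathcal R_{t_i}|\ge\rho K_{t_i}$ for all $i$.

Let $N=|\mathcal R_{t_m}|$. The stepwise property gives $D_{t_m}-D_{t_i}\le d(N-|\mathcal R_{t_i}|)$. So at least $(1+d)|\mathcal R_{t_i}|-dN$ members of $\mathcal R_{t_i}$ belong to $\mathcal R_{t_m}$. By (b), the number of $j\in\mathcal R_{t_m}$ with $\lambda_j>y$ is at least

- $N-(1+\zeta)n$ for $0\le y<v_0$;
- $(1+d)|\mathcal R_{t_i}|-dN-(1+\zeta)n$ for $\ell_{i+1}\le y<\ell_i$.

Integrate over $[0,v]$ and use $(1+d)v_0-dv=q'$. This gives

$$\sum_{j\in\mathcal R_{t_m}}\lambda_j\ge q'N+n\Big[(1+d)\rho(1-\zeta)\sum_{i<m}\frac{\ell_i(\ell_i-\ell_{i+1})}{\ell_i-q}-(1+\zeta)v\Big].$$

The bracket is positive for a fine grid and small $\zeta$. Since $N\le t_m=O(n)$, we get $\liminf_n\mathrm{FDR}_{t_m}>q'$, a contradiction.

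**A deterministic swapping rule.** Consider items with prices $\ell_j\in[0,1]$, with ties broken by a fixed order. Each tick $k=1,\dots,N$ proceeds as follows:

1. Finitely many new items may become available, and they stay available.
2. The $e_k$ most expensive held items are released, or all of them if fewer are held.
3. The cheapest available items not currently held are added until $k$ items are held.

**Lemma A.3.** *Let $0<\alpha<\beta<1$, $0<\rho\le\min\{1,\rho^*(\alpha,\beta)\}$ and $I\ge0$. Suppose that at each tick $k$, some set of at least $k/\rho$ available items has mean price at most $\alpha$. Suppose also that $\sum_{s<k\le N}e_k\ge d(N-s)-I$ for all $s$. Then the total price held after tick $N$ is at most $\beta N+I$.*

*Proof.* Let $v$ be the largest price held at the end. We may assume $v>\beta$, and we put $v_0=(1-\theta)\beta+\theta v$.

For $0\le y<v$, let $s(y)$ be the last tick that adds an item of price above $y$. Let $m(y)$ be the number of items of price at most $y$ available at that tick. All of these are held when the tick ends, so $m(y)<s(y)$.

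Later ticks add no item of price above $y$, and at least one such item survives. So each later tick $k$ releases exactly $e_k$ of them. The final number $H(y)$ of held items with price above $y$ therefore satisfies

$$H(y)\le(1+d)s(y)-dN-m(y)+I. \tag{5}$$

For $y>\alpha$, the mean-price assumption at tick $s(y)$ gives

$$s(y)\le\frac\rho{y-\alpha}\sum_{j\text{ available at }s(y)}(y-\ell_j)_+. \tag{6}$$

The sum is at most $y\,m(y)<y\,s(y)$. Hence $\rho y/(y-\alpha)>1$ on $(\alpha,v)$. Combining this with $\rho\le\rho^*(\alpha,\beta)$, we get for $v_0\le z\le v$

$$(1+d)\rho\int_{v_0}^z\frac y{y-\alpha}\,dy\le v-(v-z)=z. \tag{7}$$

Since $s(\cdot)$ is nonincreasing, each item $j$ has a number $z_j\in[0,v]$ such that it is available at tick $s(y)$ for $y<z_j$ and not for $y>z_j$. Thus $\int_0^vm(y)\,dy=\sum_j(z_j-\ell_j)_+$.

For $0<y\le z_j$ we have $(y-\ell_j)_+\le y(z_j-\ell_j)_+/z_j$. So (6) and (7) give

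$$(1+d)\int_{v_0}^vs(y)\,dy\le\sum_j(z_j-\ell_j)_+=\int_0^vm(y)\,dy .$$

Now integrate (5), using $s(y)\le N$ on $[0,v_0]$. The total price is

$$\int_0^vH(y)\,dy\le N\big((1+d)v_0-dv\big)+I=\beta N+I.\qquad∎$$

**The procedure.** Fix $0<\rho_0<\rho<\min\{1,\rho^*(q,q')\}$. We show that $\rho_0$ is attainable. The reciprocal of (1) is the maximum of a continuous function over $v\in[q',1]$, so $\rho^*$ is continuous on $\{q<q'\}$. Choose $\eta\le1/5$ so small that

$$\alpha:=q+4\eta<\beta:=q'-3\eta,\qquad\rho\le\rho^*(\alpha,\beta),\qquad\rho/(1+\eta)\ge\rho_0 .$$

If $n<1/\eta$, select nothing. Otherwise set $\delta=1/n$ and

$$b'_t=\frac{2\Lambda_t^2}{\rho\eta^3}+\frac{5\Lambda_1t}{\eta^2n}.$$

An *update* occurs at time $t$ if $K_t\ge b'_t$ and $K_t$ is at least $1+\eta$ times its value at the previous update, if any. The number $I$ of updates up to time $t$ is at most $1+\log t/\log(1+\eta)\le\Lambda_t/\eta$.

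At an update, the candidates $(s,t]$ that arrived since the previous update form a *block* and become available. Sort their $p$-values. Let $\phi(0)=0$, and let $\phi(k)$ be the right side of (2) at the $k$-th smallest value. Let $\bar\phi$ be the greatest convex minorant of $\phi$. Give the $k$-th candidate the permanent price

$$\min\{1,\bar\phi(k)-\bar\phi(k-1)\}\in[0,1].$$

Break ties in price by independent uniform variables.

Then run the swapping rule until $\lfloor\rho K_t\rfloor$ candidates are held, and output the held set. The $i$-th tick of this update has release number $\lfloor di\rfloor-\lfloor d(i-1)\rfloor$.

**Deselections and size.** An update that increases the size by $\Delta$ deselects at most $d\Delta$ candidates. This is the stepwise $\theta$-ARC property. At all times, $|\mathcal R_t|\ge\rho_0K_t-b'_t-1$. Also $\sup_t(b'_t+1)/(n+t)\to0$.

**Total price.** Consider an update at time $t$, and let $N=\lfloor\rho K_t\rfloor\ge\Lambda_t^2/\eta^3$. In each block, $\mathcal S_t$ consists of the smallest $p$-values, all at most $qK_t/t$. Since $\bar\phi\le\phi$, its total price is at most

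$$(1+3\eta)qK_t+\frac{5\Lambda_1t}{\eta n}+\frac{I\Lambda_t}\eta\le\alpha K_t .$$

This verifies the mean-price assumption of Lemma A.3 at every tick of every update. Rounding loses less than one release per update. The lemma therefore bounds the total price of $\mathcal R_t$ by $\beta N+I\le(\beta+\eta)N$.

**From prices to nulls.** Condition on the data and the $U_t$, and assume (2). Within each block, the held set is always an initial segment of the price order.

Suppose its most expensive member has price below $1$. The candidates of the block with that price occupy ranks $k_1+1,\dots,k_2$, and $\bar\phi=\phi$ at both $k_1$ and $k_2$. The segment of length $k_1+m$ consists of the first $k_1$ ranks and a uniformly random $m$-subset of these tied candidates. With $w=m/(k_2-k_1)$, inequality (2) bounds its expected null count by

$$(1-w)\phi(k_1)+w\phi(k_2)=\bar\phi(k_1+m),$$

which is its total price.

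If the most expensive member has price $1$, let $k_1$ be the number of candidates in the block with price below $1$. The null count is then at most $\phi(k_1)+m$, which is again the total price.

A block that closes at time $\tau$ has at most $\tau$ nonempty initial segments, and $\sum_\tau\tau e^{-\Lambda_\tau}\le\delta/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every initial segment of every block has null count at most its price plus $\sqrt{k\Lambda_\tau/2}$, where $k$ is its length. By the Cauchy–Schwarz inequality, these errors add up over the blocks to at most $\sqrt{NI\Lambda_t}\le\eta N$.

Hence, with probability at least $1-\delta$, we have $\mathrm{FDP}_t\le\beta+2\eta$ for all $t$. It follows that $\mathrm{FDR}_t\le q'-\eta+1/n\le q'$. ∎
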